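\documentclass[10pt]{article}
\usepackage[a4paper,centering,scale=0.75]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\LOCG}{LOCG}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cheb}{\mathcal{T}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\krylov}{\mathcal{K}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Worst-Case Convergence Rates of Extended LOBPCG with Several Historical Terms for Computing Eigenvalues of Hermitian Matrices}
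\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended locally optimal block preconditioned conjugate gradient method searches a Krylov subspace of degree $m_e$ together with $m_h$ earlier iterates. Let $C$ be the Chebyshev rate of the method without history. The best rate proved so far is $C/(2-C)$, and it does not improve with $m_h$. We prove a rate $\eta_{m_h}(C)$, defined by trigonometric majorants of $|\cos\theta|$, that is strictly smaller for every $m_h\ge2$. Without a preconditioner it holds for each Ritz value of a block, and in non-asymptotic form for the smallest one. It also holds for a single vector with any fixed preconditioner, and there we prove lower bounds as well. For $m_h=2$ the worst-case rate is exactly $2C/(2-C+\sqrt{4-3C})$. For every odd $m_h$ it is determined to first order as the condition number $\kappa$ grows. As $m_h\to\infty$ it tends to an explicit limit, which is about $1-\frac{4\pi}{\pi-2}m_e^2/\kappa$ for large $\kappa$.
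\end{abstract}

\smallskip
{\bf Keywords.} Extreme eigenvalue, convergence rate, LOBPCG, one-sided approximation

\smallskip
{\bf AMS subject classifications.} 65F15, 42A10

\section{Introduction}\label{sec:intro}
One step of the \emph{conjugate gradient} method (CG) \cite{HS} minimizes a convex quadratic over the plane spanned by the gradient and the previous step. This description also makes sense for other functionals, where it defines \emph{locally optimal CG} \cite{Tak}. Dropping the previous step gives \emph{steepest descent} (SD), and keeping several previous steps gives the supermemory gradient method \cite{CL}.

The smallest eigenvalue of a Hermitian matrix $A$ is the minimum of the Rayleigh quotient $\rho(x)=x^{\HH}Ax/x^{\HH}x$, and minimizing $\rho$ over a subspace is a Rayleigh--Ritz procedure. With blocks and preconditioning, locally optimal CG becomes Knyazev's LOBPCG \cite{Kny01}. Shen and Liang \cite{SL} study the extended family $\LOCG(n_b,m_e,m_h)$, with block size $n_b$, Krylov degree $m_e$ and $m_h$ historical terms. Historical terms need no further products with $A$, so it is natural to ask how much they gain.

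Earlier estimates are of two kinds. The first kind ignores the history and bounds the SD step that the method contains \cite{Sam,Kny87,GY,NOZ,ZN}. For the eigenvalue error this gives the Chebyshev rate $C$ recalled in \eqref{eq:C}. The second kind uses one historical term. Ovtchinnikov \cite{OvI,OvII} obtained the rate $C/(2-C)$ for $m_e=1$, and Benner and Liang \cite{BL} obtained it for a single vector and all $m_e$. Shen and Liang \cite[Theorems 3.1--3.4]{SL} state that $m_h+1$ steps reduce the error by a factor $\chi(\sigma,C)$, up to higher-order terms. Their parameter $\sigma$ depends on the iterates. Only $\sigma\ge1$ is known in advance, and the resulting factor is
\begin{equation}\label{eq:chi}
\chi(1,C)=\frac{C^2}{1+(1-C)(1+2\sqrt{1+C})}.
\end{equation}
For $m_h\ge2$ this is weaker per step than $C/(2-C)$. For $m_h=1$ it would be stronger, but Example~\ref{eg:counter} shows that the statement fails in that case. To our knowledge, then, no a priori estimate shows any gain from a second historical term. Accelerated rates are available for other eigensolvers of Nesterov type \cite{SCB,AVV}.

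In this paper we prove a rate that improves with $m_h$, and we show how far the improvement can go. Table~\ref{tab:summary} lists the results. The upper bounds use only the orthogonality relations of the Rayleigh--Ritz procedure, as in the analysis of subspace searches by Drori and Taylor \cite{DT}. We weight the errors geometrically and combine the relations by a positivity condition on the unit circle, a device familiar from control-theoretic analyses of optimization methods \cite{LRP}. This leads to a one-sided approximation problem for $|\cos\theta|$.

The lower bounds build on the observation of Crowder and Wolfe \cite{CW} and Powell \cite{Pow} that CG with a wrong first direction can converge only linearly. Kuruzov, Dorofeev and Gasnikov \cite{KDG} obtain slow runs of subspace methods by joining an initial segment to an orbit of a scaled orthogonal map, and our runs have the same shape. Their objective is a general strongly convex function fitted to the run, and the slow runs of Knyazev and Lashuk \cite{KL} use a new preconditioner at each step. Here the objective is a Rayleigh quotient and the preconditioner is fixed. Our orbits come from Szeg\H{o} quadrature rules \cite{JNT}.

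Section~\ref{sec:prelim} describes the algorithm, defines the new rate and proves the key lemma. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open. The slow runs are constructed in Appendix~\ref{sec:slow}, and the remaining proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminary}\label{sec:prelim}
Let $A\in\mathbb C^{n\times n}$ be Hermitian, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. We write $\range(X)$ for the column space of $X$, $P(X)$ for the orthogonal projector onto it, and $\krylov_m(A,X)=\range([X,AX,\dots,A^mX])$. The preconditioner $K\succ0$ is fixed, and $n_b,m_e,m_h\ge1$. In proofs we abbreviate $m=m_e$ and $h=m_h$.

\begin{algorithm}[ht]
\caption{$\LOCG(n_b,m_e,m_h)$ \cite{SL}, preconditioned as in \cite{BL}}\label{alg}
\begin{algorithmic}[1]
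\State Let $(\rho_{0;j},x_{0;j})$, $1\le j\le n_b$, be the Ritz pairs of the starting subspace in nondecreasing order. Put $X_0=[x_{0;1},\dots,x_{0;n_b}]$ and $X_{-1}=\dots=X_{-m_h}=0$.
\For{$k=0,1,\dots$}
\State $\mathcal S_k=\sum_{j}\krylov_{m_e}\big(K(A-\rho_{k;j}I),x_{k;j}\big)+\range([X_{k-1},\dots,X_{k-m_h}])$.
\State Compute the $n_b$ smallest Ritz pairs $(\rho_{k+1;j},x_{k+1;j})$ of $A$ on $\mathcal S_k$, and form $X_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\rho_k=\rho_{k;1}$ and $x_k=x_{k;1}$. A run with arbitrary $X_{-1},\dots,X_{-m_h}$ is said to have a \emph{warm start}. All our upper bounds hold for warm starts too.

\begin{lemma}\label{lem:conv}
If $\rho_{0;n_b}<\lambda_{n_b+1}$, then $\range(X_k)\to\range([u_1,\dots,u_{n_b}])$.
\end{lemma}
\begin{proof}
The Ritz values do not increase. So the only invariant subspace that can be a limit point is the stated one. Let $\range(X)$, with $X^{\HH}X=I$, be a limit point that is not invariant. Then $R=AX-XX^{\HH}AX\ne0$, and for some small $\tau>0$ the sum of the Ritz values on $\range(X-\tau KR)$ is less than that on $\range(X)$. The corresponding subspace built from $X_k$ lies in $\mathcal S_k$. By continuity $\sum_j\rho_{k;j}$ drops by a fixed amount infinitely often, which is impossible.
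\end{proof}

Let $\cheb_m$ be the Chebyshev polynomial of the first kind of degree $m$. For $\kappa>1$ put
\begin{equation}\label{eq:C}
C_m(\kappa)=\cheb_m\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2},\qquad\text{so that}\quad 1-C_m(\kappa)\sim\frac{4m^2}{\kappa}\quad(\kappa\to\infty).
\end{equation}
For $\lambda<a<b$, the \emph{filter for $(\lambda,[a,b])$} is $\varphi(x)=\cheb_m(\frac{a+b-2x}{b-a})/\cheb_m(\frac{a+b-2\lambda}{b-a})$. It satisfies $\varphi(\lambda)=1$, and $\varphi^2\le C_m(\frac{b-\lambda}{a-\lambda})$ on $[a,b]$.

We now define the new rate. Let $\avg$ denote the mean over $\theta\in[0,2\pi]$, and let $\mathcal P_t=(1-t^2)/(1-2t\cos\theta+t^2)$ be the Poisson kernel. For a real cosine polynomial $p=\sum_jp_j\cos j\theta$ and $0\le t<1$, put
\[
\widehat p(t)=\sum_jp_jt^j=\avg(p\,\mathcal P_t).
\]
Let $\mathcal M_h$ be the set of cosine polynomials of degree at most $h+1$ with $p(\theta)\ge|\cos\theta|$ for all $\theta$. For $0<C<1$ define
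\begin{equation}\label{eq:eta}
\eta_h(C)=\min\big\{t^2:\ 0\le t<1,\ \sqrt C\,\widehat p(t)\le t\ \text{for some}\ p\in\mathcal M_h\big\}.
\end{equation}
Throughout, $\mu=\sqrt C$. The pair $t=\mu$, $p=1$ is feasible, so only $t\le\mu$ matters. Every feasible pair with $t\le\mu$ satisfies
\begin{equation}\label{eq:apriori}
t\ge\mu/2,\qquad |p_j|\le4.
\end{equation}
Indeed, $p\ge\cos^2\theta$ gives $\widehat p(t)\ge1/2$. Also $\widehat p(t)\le1$ and $\mathcal P_t\ge\frac{1-t}{1+t}$, so $p_0=\avg(p-\cos\theta)\le\frac{1+t}{1-t}(\widehat p(t)-t)\le2$, and $|p_j|\le2p_0$ because $p\ge0$. By compactness the minimum in \eqref{eq:eta} is attained. It is nonincreasing in $h$, and it is evaluated in Theorem~\ref{thm:sharp}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|cl|c|}
\hline
$\LOCG$ & earlier rate & \multicolumn{2}{c|}{this paper} & sharpness (Theorem~\ref{thm:sharp})\\
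\hline
$(1,m_e,0)$ & $C$ \cite{Sam,GY} & --- & & ---\\
$(1,m_e,1)$ & $\frac{C}{2-C}$ \cite{OvI,BL} & $\frac C{2-C}$ & Theorems~\ref{thm:one}, \ref{thm:prec} & exact\\
$(1,m_e,2)$ & $\frac{C}{2-C}$ & $\frac{2C}{2-C+\sqrt{4-3C}}$ & Theorems~\ref{thm:one}, \ref{thm:prec} & exact\\
$(1,m_e,m_h)$ & $\frac{C}{2-C}$ & $\eta_{m_h}(C)$ & Theorems~\ref{thm:one}, \ref{thm:prec} & relative error $O(m_h^{-2})$\\
$(n_b,m_e,m_h)$ & $\frac{C}{2-C}$ for $m_e=1$ \cite{OvII} & $\eta_{m_h}(C)$ & Theorem~\ref{thm:block} & ---\\
\hline
\end{tabular}
\caption{Rates per iteration. For $m_h\ge2$ the earlier rate is the one for a single historical term.}
\label{tab:summary}
\end{table}

All upper bounds follow from the next lemma.

\begin{lemma}\label{lem:key}
Let $S$ be a self-adjoint operator on a finite-dimensional complex inner product space, with $\N S\le\mu=\sqrt C<1$. Suppose that vectors $e_0,e_1,\dots$ and numbers $\zeta_i\ge0$ satisfy, for all $i\ge1$,
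\begin{subequations}\label{eq:hyp}
\begin{align}
\big|\Re\inner{e_i,e_{i-j}}-\N{e_i}^2\big|&\le\zeta_i\N{e_i}\N{e_{i-j}},\qquad 1\le j\le\min\{i,h+1\},\label{eq:hyp1}\\
\N{e_i}^2-\Re\inner{e_i,Se_{i-1}}&\le\mu\zeta_i\N{e_i}\N{e_{i-1}}.\label{eq:hyp2}
\end{align}
\end{subequations}
Then there is a constant $M$, depending only on $h$, such that
\[
\N{e_k}^2\le M\,\eta_h(C)^k\,\N{e_0}^2\prod_{i=1}^k(1+\zeta_i)^M\qquad\text{for all }k\ge0.
\]
\end{lemma}
\begin{proof}
Let $(t,p)$ attain the minimum in \eqref{eq:eta}. Put $g_i=t^{-i}e_i$, $a_i=\N{g_i}$ and $b_i=\max_{j\le i}a_j$. By \eqref{eq:hyp2},
\begin{equation}\label{eq:onestep}
\N{e_i}\le\mu(1+\zeta_i)\N{e_{i-1}},
\end{equation}
so $a_i\le2(1+\zeta_i)a_{i-1}$ by \eqref{eq:apriori}. Fix $k$, put $g(\theta)=\sum_{i=0}^kg_i\ee^{\ii i\theta}$, and consider
\[
\mathcal Q=\avg\inner{g,(pI-\mu^{-1}\cos\theta\,S)g}
=\sum_{j=0}^{h+1}p_j\sum_{i=j}^k\Re\inner{g_i,g_{i-j}}-\frac1\mu\sum_{i=1}^k\Re\inner{g_i,Sg_{i-1}}.
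\]

We first bound $\mathcal Q$ from above. By \eqref{eq:hyp}, $\Re\inner{g_i,g_{i-j}}$ differs from $t^ja_i^2$ by at most $\zeta_ia_ia_{i-j}$, and $\Re\inner{g_i,Sg_{i-1}}\ge ta_i^2-\mu\zeta_ia_ia_{i-1}$. After substitution, the coefficient of $a_i^2$ is $\widehat p(t)-t/\mu\le0$ for $i>h$, and at most $4(h+1)$ for $i\le h$. Hence
\begin{equation}\label{eq:Qup}
\mathcal Q\le4(h+1)^2b_{\min\{k,h\}}^2+2(4h+5)\sum_{i=1}^k\zeta_i(1+\zeta_i)b_{i-1}^2.
\end{equation}

For the lower bound put $\Pi_\pm=(I\pm S/\mu)/2\succeq0$. Then
\[
pI-\mu^{-1}\cos\theta\,S=(p-\cos\theta)\Pi_++(p+\cos\theta)\Pi_-.
\]
By the Fej\'er--Riesz theorem, $p\mp\cos\theta=|f_\pm(\ee^{\ii\theta})|^2$ for polynomials $f_\pm$ of degree at most $h+1$ with all zeros in the closed unit disk. Their leading coefficients $c_\pm$ satisfy $|f_\pm|\le2^{h+1}|c_\pm|$ on the unit circle. Since $\max(p\mp\cos\theta)\ge1$, we get $|c_\pm|^2\ge4^{-h-1}$. Keeping only the highest Fourier coefficient in Parseval's identity gives
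\[
\mathcal Q=\sum_\pm\avg\N{f_\pm\Pi_\pm^{1/2}g}^2\ge\sum_\pm|c_\pm|^2\N{\Pi_\pm^{1/2}g_k}^2\ge4^{-h-1}a_k^2.
\]

The right side of \eqref{eq:Qup} is nondecreasing in $k$. So there is $M_1=M_1(h)\ge1$ with
\[
b_k^2\le M_1b_{\min\{k,h\}}^2+M_1\sum_{i=1}^k\zeta_i(1+\zeta_i)b_{i-1}^2\qquad\text{for all }k.
\]
The discrete Gronwall inequality and the bound $1+M_1\zeta(1+\zeta)\le(1+\zeta)^{2M_1}$ now give
\[
t^{-2k}\N{e_k}^2\le b_k^2\le M_1b_{\min\{k,h\}}^2\prod_{i=1}^k(1+\zeta_i)^{2M_1}\le M_14^h\N{e_0}^2\prod_{i=1}^k(1+\zeta_i)^{2M_1+2}.\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}
We prove the estimate for the smallest eigenvalue here, since it shows how Lemma~\ref{lem:key} is used. The other theorems are proved in Appendix~\ref{sec:proofs}.

\subsection{The smallest eigenvalue: $\LOCG(1,m_e,m_h)$}

\begin{theorem}\label{thm:one}
Suppose $K=I$ and $\lambda_1\le\rho_0<\lambda_2<\lambda_n$. Let $\kappa=\frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1}$ and $C=C_{m_e}(\kappa)$. There is a constant $M$, depending only on $m_h$, such that $\LOCG(1,m_e,m_h)$ satisfies
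\[
\frac{\rho_k-\lambda_1}{\lambda_2-\rho_k}\le M\Big(\frac{\lambda_2-\lambda_1}{\lambda_2-\rho_0}\Big)^{M}\,\eta_{m_h}(C)^k\,\frac{\rho_0-\lambda_1}{\lambda_2-\rho_0}\qquad\text{for all }k\ge0.
\]
The same holds for the smallest Ritz value of $\LOCG(n_b,m_e,m_h)$, for every $n_b$.
\end{theorem}
\begin{proof}
Put $\inner{x,y}_*=x^{\HH}(A-\lambda_1I)y$ and $[x,y]=\Re x^{\HH}(\lambda_2I-A)y$. Scale $x_k$ so that $[x_k,x_k]=1$ and $u_1^{\HH}x_k>0$. Let $e_k$ be the component of $x_k$ in $u_1^\perp$, where $\inner{\cdot,\cdot}_*$ is an inner product. Then
\[
\varepsilon_k:=\N{e_k}_*^2=\frac{\rho_k-\lambda_1}{\lambda_2-\rho_k}
\]
is nonincreasing. This is the error measure of \cite{Kny87}. Since $(A-\lambda_1I)-\varepsilon_k(\lambda_2I-A)=(1+\varepsilon_k)(A-\rho_kI)$, the Rayleigh--Ritz condition gives
\begin{equation}\label{eq:galerkin}
\Re\inner{x_k,y}_*=\varepsilon_k[x_k,y]\qquad\text{for all }y\in\mathcal S_{k-1}.
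\end{equation}

The form $[\cdot,\cdot]$ is negative semidefinite on $u_1^\perp$. Suppose $[y,y]\ge1$ and $u_1^{\HH}y>0$, and let $-\alpha^2$ and $-\beta^2$, with $\alpha,\beta\ge0$, be the values of the form on the components of $x_k$ and $y$ in $u_1^\perp$. Then
\begin{equation}\label{eq:reverse}
[x_k,y]\ge\sqrt{1+\alpha^2}\sqrt{1+\beta^2}-\alpha\beta\ge1.
\end{equation}

Let $\varphi$ be the filter for $(\lambda_1,[\lambda_2,\lambda_n])$ and let $S$ be the restriction of $\varphi(A)$ to $u_1^\perp$. It is self-adjoint for $\inner{\cdot,\cdot}_*$, with norm at most $\mu$. The vector $y=\varphi(A)x_{k-1}\in\mathcal S_{k-1}$ has $[y,y]\ge1$ and $u_1^{\HH}y>0$. By \eqref{eq:galerkin} and \eqref{eq:reverse}, $\Re\inner{e_k,Se_{k-1}}_*\ge\varepsilon_k$, so \eqref{eq:hyp2} holds.

Next take $y=x_{k-j}\in\mathcal S_{k-1}$ with $1\le j\le\min\{k,h+1\}$. We have $(\lambda_2-\lambda_1)\N{x_i}^2=1+\varepsilon_i$ for all $i$. Hence \eqref{eq:galerkin} gives
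\[
(1+\varepsilon_k)[x_k,x_{k-j}]=(\lambda_2-\lambda_1)\Re x_k^{\HH}x_{k-j}\le\sqrt{(1+\varepsilon_k)(1+\varepsilon_{k-j})}.
\]
Define $\zeta_k\ge0$ by $1+\zeta_k=(1+\varepsilon_{\max\{k-h-1,0\}})/(1+\varepsilon_k)$. Then $1\le[x_k,x_{k-j}]\le1+\zeta_k$, and \eqref{eq:hyp1} follows from \eqref{eq:galerkin} and $\varepsilon_k\le\varepsilon_{k-j}$. Finally, the product $\prod_{i\le k}(1+\zeta_i)$ telescopes to at most $(1+\varepsilon_0)^{h+1}$, and $1+\varepsilon_0=\frac{\lambda_2-\lambda_1}{\lambda_2-\rho_0}$. Apply Lemma~\ref{lem:key} and enlarge $M$.
\end{proof}

\subsection{More eigenvalues: $\LOCG(n_b,m_e,m_h)$}
Each Ritz value of a block has its own rate. That rate involves the gap to $\lambda_{n_b+1}$ only, so the wanted eigenvalues may be clustered or multiple.

\begin{theorem}\label{thm:block}
Suppose $K=I$ and $\rho_{0;n_b}<\lambda_{n_b+1}<\lambda_n$. For $1\le l\le n_b$ put $\kappa_l=\frac{\lambda_n-\lambda_l}{\lambda_{n_b+1}-\lambda_l}$. Then $\LOCG(n_b,m_e,m_h)$ satisfies
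\[
\rho_{k;l}-\lambda_l=O\big(\eta_{m_h}(C_{m_e}(\kappa_l))^k\big)\qquad(k\to\infty).
\]
\end{theorem}

\subsection{Preconditioners}
Let $\lambda_1<\lambda_2$. The \emph{condition number} of $(A,K)$ is the ratio of the largest to the smallest positive eigenvalue of $H=K^{1/2}(A-\lambda_1I)K^{1/2}$. For $K=I$ it is the $\kappa$ of Theorem~\ref{thm:one}. In the variables $y_k=K^{-1/2}x_k$ we have $\rho_k-\lambda_1=\varrho(y_k)$, where $\varrho(y)=y^{\HH}Hy/y^{\HH}Ky$. For $n_b=1$, the vector $y_{k+1}$ minimizes $\varrho$ on
\begin{equation}\label{eq:pencil}
\krylov_{m_e}\big(H-\varrho(y_k)K,\,y_k\big)+\spn\{y_{k-1},\dots,y_{k-m_h}\}.
\end{equation}
We call this the iteration for the pencil $(H,K)$.

\begin{theorem}\label{thm:prec}
Suppose $\lambda_1\le\rho_0<\lambda_2$, and let $(A,K)$ have condition number $\kappa>1$. Then $\LOCG(1,m_e,m_h)$ satisfies $\rho_k-\lambda_1=O\big(\eta_{m_h}(C_{m_e}(\kappa))^k\big)$ as $k\to\infty$.
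\end{theorem}

\subsection{More historical terms: the worst-case rate}
For given $m_e$, $m_h$ and $\kappa>1$, define the worst-case rate of $\LOCG(1,m_e,m_h)$ by
\[
\eta^*=\sup\ \limsup_{k\to\infty}\,(\rho_k-\lambda_1)^{1/k}.
\]
The supremum is over all pairs $(A,K)$ with condition number $\kappa$ and all $x_0$ with $\rho_0<\lambda_2$. The initial history is empty, as in Algorithm~\ref{alg}. Theorem~\ref{thm:prec} gives $\eta^*\le\eta_{m_h}(C)$, where $C=C_{m_e}(\kappa)$.

Two further quantities appear in the answer. For odd $h$ define $\gamma_h$ by
\begin{equation}\label{eq:gamma}
\frac1{\gamma_h}=\frac2{h+1}\sum_{j=1}^{(h+1)/2}\frac{\sin\phi_j}{1+\sin\phi_j},\qquad\phi_j=\frac{(2j-1)\pi}{h+1}.
\end{equation}
This is the midpoint rule for $\frac1\pi\int_0^\pi\frac{\sin\phi}{1+\sin\phi}\,d\phi=1-\frac2\pi$, whose integrand is strictly concave. Hence $\gamma_h<\gamma_\infty:=\frac\pi{\pi-2}$ and $\gamma_h\to\gamma_\infty$. Also let $\eta_\infty(C)=t^2$, where $t$ is the unique root in $(0,1)$ of
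\begin{equation}\label{eq:etainf}
\frac2\pi\Big(1+\frac1{t^2}\Big)\arctan t=\frac1{\sqrt C}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $m_e\ge1$, $\kappa>1$ and $C=C_{m_e}(\kappa)$. The following statements hold both for $\eta=\eta_{m_h}(C)$ and for $\eta=\eta^*$.
\begin{enumerate}
\item[(a)] If $m_h=1$, then $\eta=C/(2-C)$. If $m_h=2$, then
\[
\eta=\frac{2C}{2-C+\sqrt{4-3C}}.
\]
\item[(b)] Fix $m_h$ and let $C\to1$. If $m_h$ is odd, then $\frac{1-\eta}{1-C}\to\gamma_{m_h}$. If $m_h$ is even, then all limit points of $\frac{1-\eta}{1-C}$ lie in $[\gamma_{m_h-1},\gamma_{2m_h+1}]$.
\item[(c)] As $m_h\to\infty$, uniformly in $m_e$ and $\kappa$,
\[
\frac{\eta}{\eta_\infty(C)}=1+O(m_h^{-2}),\qquad\frac{1-\eta}{1-\eta_\infty(C)}=1+O(m_h^{-2}).
\]
\end{enumerate}
They also hold if $\eta^*$ is instead defined as the supremum over runs with $K=I$, $\rho_0<\lambda_2$ and a warm start.
\end{theorem}

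For every $m_h\ge2$ and $0<C<1$ we therefore have
\[
\eta_{m_h}(C)\le\frac{2C}{2-C+\sqrt{4-3C}}<\frac C{2-C}<\chi(1,C)^{1/(m_h+1)}.
\]
The second inequality is $\sqrt{4-3C}>2-C$. For the third put $x=1-C$ and note that $(1-x)(1+4x)\le(1+x)^3$, so $(\frac C{2-C})^3\le\frac{C^2}{1+4x}<\chi(1,C)$. Thus the new rate is strictly smaller than those of \cite{OvI,BL}, and than the a priori rate of \cite[Theorems 3.3 and 3.4]{SL}.

In the other direction, \emph{no fixed number of historical terms makes the worst-case rate of order $1-1/\sqrt\kappa$}. Since (c) is uniform in $\kappa$, this remains so when $m_h$ is allowed to grow with $\kappa$, for fixed $m_e$.

\section{Examples}\label{sec:examples}
Both examples can be checked by hand.

\begin{example}[The gain from historical terms]\label{eg:table}
For fixed $m_e$ and $\kappa\to\infty$, Theorem~\ref{thm:sharp} and \eqref{eq:C} give $1-\eta^*\sim c\,m_e^2/\kappa$ with the following constants. SD has $c=4$.
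\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$m_h$ & $1$ & $2$ & $3$ & $5$ & $\to\infty$\\
\hline
$c$ & $8$ & $9$ & $4+4\sqrt2\approx9.657$ & $\frac{72}7\approx10.286$ & $\frac{4\pi}{\pi-2}\approx11.008$\\
\hline
\end{tabular}
\end{center}
In the opposite regime $C\to0$, which occurs for large $m_e$, equation \eqref{eq:etainf} gives $\eta_\infty(C)\sim4C/\pi^2$, against $C/2$ for one historical term.
\end{example}

\begin{example}[The two-step factor $\chi(1,C)$ is too small]\label{eg:counter}
Let $A=\diag(0,1,2,3)$, $K=I$ and $x_0=(1,s\sqrt3,s\sqrt{3/2},s/\sqrt3)^{\TT}$ with $s>0$ small. Then $\kappa=3$, $C_1(\kappa)=1/4$ and $\rho_0\le7s^2$. Two steps of $\LOCG(1,1,1)$ give $x_2=q(A)x_0$ with $\deg q\le2$. Since $\rho_2<1$, we may scale so that $q(0)=1$. From $q(0)=3q(1)-3q(2)+q(3)$ and the Cauchy--Schwarz inequality,
\[
x_2^{\HH}Ax_2=s^2\big(3|q(1)|^2+3|q(2)|^2+|q(3)|^2\big)\ge s^2/7.
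\]
As $\N{x_2}^2\le1+x_2^{\HH}Ax_2$, we get $\rho_2/\rho_0\ge1/(49+7s^2)$. But $\chi(1,1/4)=1/(28+12\sqrt5)<1/54$. So \cite[Theorem 3.1]{SL} fails as $s\to0$. Its proof applies the Chebyshev min--max bound to the polynomial $1+\alpha\lambda$ given by the actual step size $\alpha$, and that polynomial need not be the minimizer. The rate $\sqrt{\chi(1,C)}$ would correspond to $c=6+4\sqrt2\approx11.657$ in Example~\ref{eg:table}, which no value of $m_h$ reaches.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}
A history of length $m_h$ allows a majorant of $|\cos\theta|$ of degree $m_h+1$. The constant majorant gives the SD rate, the quadratic one gives Ovtchinnikov's rate, and $|\cos\theta|$ itself gives the limit \eqref{eq:etainf}. The upper bounds use only that the search subspace \emph{contains} $\mathcal S_k$, so they persist when further directions are added.

Several questions are not settled here. For fixed $m_h\ge3$ and fixed $\kappa$ we bound $\eta^*$ from both sides but do not determine it. We make no sharpness claim for $n_b>1$. Our slow runs use either a warm start, or a preconditioner and a start with $\rho_0$ close to $\lambda_2$. They do not exclude faster convergence from an empty history when $K=I$, or when $x_0$ is very close to $u_1$.

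\appendix
\section{Construction of slow runs}\label{sec:slow}
We use the convention $\sgn0=1$.

\begin{theorem}\label{thm:slow}
Let $m,h\ge1$, $\kappa>1$, $\mu^2=C_m(\kappa)$ and $0<t<1$. Let $\nu$ be a finitely supported probability measure on $\mathbb R/2\pi\mathbb Z$, invariant under $\theta\mapsto-\theta$, such that
\begin{enumerate}
\item[(i)] $\int\cos j\theta\,d\nu=t^j$ for $0\le j\le h+1$;
\item[(ii)] $\mu\int|\cos\theta|\,d\nu=t$;
\item[(iii)] on the support of $\nu$, $\sgn\cos\theta$ is a real linear combination of $\ee^{\ii j\theta}$, $-h\le j\le1$.
\end{enumerate}
Then there are a real pair $(A,K)$ with condition number $\kappa$ and a vector $x_0$ with $\rho_0<\lambda_2$ for which $\LOCG(1,m,h)$, started with empty history, satisfies
\[
\lim_{k\to\infty}\frac{\rho_{k+1}-\lambda_1}{\rho_k-\lambda_1}=t^2.
\]
There is also such a run with $K=I$ and a warm start.
\end{theorem}

Condition (iii) follows from (i) if $\nu$ has at most $h+2$ atoms. Indeed, the $h+2$ functions $\ee^{\ii j\theta}$ in (iii) have the positive definite Gram matrix $(t^{|j-l|})$. They therefore span the real space of all functions on the support with $f(-\theta)=\overline{f(\theta)}$, whose dimension is the number of atoms.

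We work with real pencils. The iteration \eqref{eq:pencil} does not change when a multiple of $K$ is added to $H$. Any pencil $(H,K)$ with $H\succeq0$ singular arises from $A=K^{-1/2}HK^{-1/2}$, with $\lambda_1=0$.

The following lemma describes one step near an eigenvector. Let $G$ be real symmetric, possibly indefinite, with $Gw=0$ and $\N w=1$. For a tuple $v=(v_0,\dots,v_l)$ of vectors in $w^\perp$, with $l\le h$, put
\[
Y(v)=[Gv_0,\dots,G^mv_0,\ v_1-v_0,\dots,v_l-v_0].
\]

\begin{lemma}\label{lem:step}
Consider one step for the pencil $(G,K)$ from $x=w+sv_0$, with history $w+sv_1,\dots,w+sv_l$ and $s\ne0$. Let $K$ range over a compact set of positive definite matrices.
\begin{enumerate}
\item[(a)] The search subspace is $\range([x,Y(v,s,K)])$ for a matrix $Y(v,s,K)$ that is smooth in its arguments, also at $s=0$. Its last $l$ columns are the $v_j-v_0$, and $Y(v,0,K)=Y(v)$.
\item[(b)] Suppose $Y(\bar v)^{\TT}GY(\bar v)\succ0$. For $(v,s)$ near $(\bar v,0)$ the new iterate is $w+s\mathcal N(v,s,K)$, where $\mathcal N\perp w$ is smooth, also at $s=0$. The vector $\mathcal N(v,0,K)$ is the unique $v_+\in v_0+\range(Y(v))$ with $Y(v)^{\TT}Gv_+=0$.
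\end{enumerate}
\end{lemma}
\begin{proof}
For $z\perp w$, the Rayleigh quotient of $w+sz$ is $s^2\vartheta(z)$, where $\vartheta(z)=z^{\TT}Gz/\big((w+sz)^{\TT}K(w+sz)\big)$. Its residual is $s\,r(z)$, where $r(z)=Gz-s\vartheta(z)K(w+sz)$. For (a), take as the first $m$ columns the vectors $(I-xw^{\TT})(G-s^2\vartheta(v_0)K)^{i}r(v_0)$, $0\le i<m$. They are orthogonal to $w$.

For (b), write $Y=Y(v,s,K)$ and solve $Y^{\TT}r(v_0+Yc)=0$ for $c$ by the implicit function theorem. At $s=0$ the equation is linear in $c$ with a positive definite matrix. Put $\mathcal N=v_0+Yc$. The residual of $w+s\mathcal N$ is orthogonal to that vector and to $\range(Y)$. So $w+s\mathcal N$ is a Ritz vector, with Ritz value $O(s^2)$. By interlacing, the second Ritz value is at least the minimum of the Rayleigh quotient on $\range(Y)$, which is bounded below by a positive constant. Hence $w+s\mathcal N$ is the lowest Ritz vector.
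\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We build an orbit of the limiting map $\mathcal N(\cdot,0,K)$, perturb it to a true run with a warm start, and then choose $K$ so that a run with empty history joins it after $h$ steps.

\emph{Step 1: an orbit of the limiting map.}
Let $\varphi$ be the filter for $(0,[1,\kappa])$, and let $1=\xi_0<\dots<\xi_m=\kappa$ be the points with $\varphi(\xi_i)=(-1)^i\mu$. Lagrange interpolation gives $q(0)=\sum_i\ell_iq(\xi_i)$ for $\deg q\le m$, where $\ell_i$ has sign $(-1)^i$. Let $L_+$ and $L_-$ be the sums of $|\ell_i|$ over even and odd $i$. The choices $q=1$ and $q=\varphi$ give $L_\pm=(\mu^{-1}\pm1)/2$. By (i) and (ii),
\[
\int\max\{\pm\cos\theta,0\}\,d\nu=tL_\pm>0.
\]
Define a probability measure $\tilde\nu$ on pairs $(\theta,\lambda)$ as follows. The angle $\theta$ has law $\nu$. If $\cos\theta\ge0$, then $\lambda=\xi_i$ with probability $|\ell_i|/L_+$ for even $i$. If $\cos\theta<0$, then $\lambda=\xi_i$ with probability $|\ell_i|/L_-$ for odd $i$. Then
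\begin{equation}\label{eq:model}
\varphi(\lambda)=\mu\sgn\cos\theta\ \text{ on the support},\qquad\int\ee^{\ii\theta}q(\lambda)\,d\tilde\nu=tq(0)\quad(\deg q\le m).
\end{equation}

Let $V$ be the real space of functions on the support of $\tilde\nu$ with $f(-\theta,\lambda)=\overline{f(\theta,\lambda)}$, with the inner product $\int f\bar g\,\lambda^{-1}d\tilde\nu$. Put $d=mh$ and identify $\mathbb R^n$ with the orthogonal sum $\mathbb Ru\oplus V\oplus\mathbb R^{m+d}$, where $\N u=1$. Define
\[
H=0\oplus(\text{multiplication by }\lambda)\oplus I,\qquad
\Omega=1\oplus(\text{multiplication by }\ee^{\ii\theta})\oplus I.
\]
Then $H\succeq0$ has kernel $\mathbb Ru$ and extreme positive eigenvalues $1$ and $\kappa$. The matrix $\Omega$ is orthogonal and commutes with $H$. Put $\inner{f,g}_*=f^{\TT}Hg$ and $e_k=t^k\ee^{\ii k\theta}\in V$ for $k\in\mathbb Z$, so that $e_{k+1}=t\Omega e_k$. By (i) and \eqref{eq:model},
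\begin{equation}\label{eq:orth}
\inner{e_k,e_l}_*=t^{2\max\{k,l\}}\quad(|k-l|\le h+1),\qquad\inner{e_1,H^ie_0}_*=0\quad(1\le i\le m).
\end{equation}
In particular $e_1,e_0,\dots,e_{-h}$ are linearly independent.

We apply Lemma~\ref{lem:step} with $G=H$, $w=u$ and $\bar v=(e_0,e_{-1},\dots,e_{-h})$. Let $\mathcal D=\spn\{e_{-j}-e_0:1\le j\le h\}$. It has dimension $h$ and is $*$-orthogonal to $e_0$ and $e_1$. Put $g=e_0-\varphi(H)e_0\in\range(Y(\bar v))$. Then $\inner{g,e_0}_*\ge1-\mu>0$, so $g\notin\mathcal D$.

The matrix $Y(\bar v)$ has full column rank. To see this, let $q(H)e_0\in\mathcal D$ with $\deg q\le m$ and $q(0)=0$. Elements of $\mathcal D$ depend on $\theta$ only, so $q$ is constant on the $\xi_i$ with even $i$, and also on those with odd $i$. Thus $q$ is a combination of $1$ and $\varphi$, and $q(0)=0$ makes it a multiple of $1-\varphi$. Since $g\notin\mathcal D$, we get $q=0$. Hence $Y(\bar v)^{\TT}HY(\bar v)\succ0$.

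By (iii) and \eqref{eq:model}, $g$ lies in $\mathcal E=\spn\{e_1,\dots,e_{-h}\}$. The $*$-orthogonal complement of $e_1$ in $\mathcal E$ has dimension $h+1$ and contains $\mathcal D$ and $g$, so it equals $\mathcal D+\mathbb Rg$. It also contains $e_1-e_0$. Thus $e_1\in e_0+\range(Y(\bar v))$, and \eqref{eq:orth} gives $\mathcal N(\bar v,0,K)=e_1$.

\emph{Step 2: a true run with a warm start.}
Fix $b\ge1$ and let $b^{-1}I\preceq K\preceq bI$. For small $s>0$ we look for a run $(\hat y_k)_{k\ge-h}$ for $(H,K)$ of the form
\[
\hat y_{k-j}=u+s(t\Omega)^k(\bar v+\delta_k)_j\qquad(k\ge0,\ 0\le j\le h),
\]
with $\delta_k\in(u^\perp)^{h+1}$. Apply Lemma~\ref{lem:step} to the vectors $\Omega^{-k}\hat y_{k-j}$ and the pencil $(H,\Omega^{-k}K\Omega^k)$. It suffices to find small $\delta_k$ with $\delta_{k+1}=\Phi(\delta_k,st^k,\Omega^{-k}K\Omega^k)$, where
\[
\Phi(\delta,s,K)=(t\Omega)^{-1}\big(\mathcal N(v,s,K),v_0,\dots,v_{h-1}\big)-\bar v,\qquad v=\bar v+\delta.
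\]
The map $\Phi$ is smooth, $\Phi(\delta,0,K)$ does not depend on $K$, and $\Phi(0,0,K)=0$ by Step 1. Let $J=\partial_\delta\Phi(0,0,K)$ and $R_k(\delta)=\Phi(\delta,st^k,\Omega^{-k}K\Omega^k)-J\delta$. Uniformly in $k$ and $K$, we have $R_k(0)=O(st^k)$. On $\N\delta\le r$ the Lipschitz constant of $R_k$ is $O(r+s)$ in $\delta$ and $O(st^k)$ in $K$.

We use the Lyapunov--Perron method. Choose $\beta\in(t,1)$ that is not the modulus of an eigenvalue of $J$. Let $\Pi_<$ and $\Pi_>$ be the spectral projectors of $J$ for moduli below and above $\beta$. Every solution of
\[
\delta_k=\sum_{0\le i<k}J^{k-1-i}\Pi_<R_i(\delta_i)-\sum_{i\ge k}J^{k-1-i}\Pi_>R_i(\delta_i)
\]
solves the recurrence; negative powers of $J$ are taken on the range of $\Pi_>$. In the norm $\sup_k\beta^{-k}\N{\delta_k}$, the right side is a fixed bounded linear operator applied to the sequence $(R_i(\delta_i))$. So for a large constant $c$ and all small $s$ it is a contraction of the ball of radius $cs$, and it is Lipschitz in $K$. Its fixed point gives a run that depends continuously on $K$ and satisfies, uniformly in $K$,
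\begin{equation}\label{eq:tail}
\hat y_k=u+se_k+O(s^2t^k\beta^k)\qquad(k\ge-h).
\end{equation}
Hence $\varrho(\hat y_k)\sim s^2t^{2k}/u^{\TT}Ku$ as $k\to\infty$. Taking $K=I$ proves the assertion on warm starts.

\emph{Step 3: a limiting run near a second eigenvector.}
Let $\Gamma$ be the $d\times d$ diagonal matrix of the zeros of $\cheb_d$, and let $\mathbf 1$ be the vector of ones. Put $\mathcal L_j=\{q(\Gamma)\mathbf 1:\deg q<j\}$. The vectors $\cheb_j(\Gamma)\mathbf 1$, $0\le j<d$, are nonzero and mutually orthogonal, and $\cheb_d(\Gamma)=0$. Let $T=aI-\Gamma$, with $a$ slightly below the largest zero of $\cheb_d$. If $a$ is close enough to that zero, then:
\begin{itemize}
\item $\cheb_j(a)\ne0$ for $j\le d$, and $T$ is invertible with exactly one negative eigenvalue;
\item $\mathbf 1^{\TT}T^{-1}\mathbf 1<0$;
\item $T$ is positive definite on $\mathcal L_{d-1}$.
\end{itemize}
For the last point, note that in the limit $T\succeq0$ and its kernel is spanned by a coordinate vector. That vector is not in $\mathcal L_{d-1}$, since a nonzero polynomial of degree below $d-1$ cannot have $d-1$ zeros.

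For $0\le k\le h$ put
\[
g_k=T^{-1}\cheb_{km}(\Gamma)\mathbf 1/\cheb_{km}(a).
\]
Then $g_h=0$, $g_0^{\TT}Tg_0<0$ and $Tg_k\perp\mathcal L_{km}$. For $k<h$ let
\[
\mathcal D_k=\spn\{Tg_k,\dots,T^mg_k,\ g_1-g_0,\dots,g_k-g_0\}.
\]
These generators have the form $q(\Gamma)\mathbf 1$ with the distinct degrees $km,\dots,km+m-1$ and $m-1,2m-1,\dots,km-1$. So they are independent, and $\mathcal D_k\subset\mathcal L_{(k+1)m}$. In particular $Tg_{k+1}\perp\mathcal D_k$, and $T$ is positive definite on $\mathcal D_k$ for $k\le h-2$.

Moreover $g_{k+1}\in g_k+\mathcal D_k$. Indeed $\cheb_m(\Gamma)g_k\in\cheb_m(a)g_k+\mathcal D_k$, which settles $k=0$. For $k\ge1$ combine this with $\cheb_{(k+1)m}=2\cheb_m\cheb_{km}-\cheb_{(k-1)m}$, evaluated at $\Gamma$ and at $a$. Taking $k=h-1$ shows $g_0=g_0-g_h\in\mathcal D_{h-1}$. This vector has degree $d-1$, so it is independent of $g_1-g_0,\dots,g_{h-1}-g_0$.

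Now use a second orthogonal splitting $\mathbb R^n=\mathbb Rw\oplus\mathbb R^d\oplus\mathbb R^{n-d-1}$, and put $G=\epsilon(0\oplus T\oplus I)$ with $\epsilon>0$. Extend
\begin{equation}\label{eq:basis}
g_0,\quad w,\quad g_{h-2}-g_{h-1},\ \dots,\ g_0-g_{h-1}
\end{equation}
to a basis of $\mathbb Rw+\mathcal D_{h-1}$. Let $W\in\mathbb R^{n\times(m+h)}$ be its Gram--Schmidt orthonormalization. Let $Z_0$ be the Gram--Schmidt orthonormalization of
\[
u,\quad e_0-e_1,\ \dots,\ e_{1-h}-e_1,\quad z_1,\dots,z_{m-1},
\]
where the $z_i$ are orthonormal and orthogonal to $\mathbb Ru\oplus V$. Choose an orthogonal $Q_0$ with $Q_0W=Z_0$. For orthogonal $Q$ put
\[
K(Q)=H-QGQ^{\TT}.
\]
Since $Q_0^{\TT}u=g_0/\N{g_0}$, the matrix $-Q_0GQ_0^{\TT}$ is positive on the kernel of $H$. We can therefore fix $\epsilon$ so small that $K(Q)\succ0$ for $Q$ in a compact neighborhood of $Q_0$. Choose $b$ in Step 2 to cover these matrices. As $H-K(Q)$ has one negative and one zero eigenvalue, the pencil $(H,K(Q))$ has $\lambda_1=0$ and $\lambda_2=1$.

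\emph{Step 4: the first $h$ steps.}
Start the iteration for $(H,K(Q))$ at $y_0=Q(w+\tau g_0)$ with empty history. For $\tau\ne0$ we have $\varrho(y_0)<1=\lambda_2$, because $g_0^{\TT}Gg_0<0$. The vectors $Q^{\TT}y_k$ follow the iteration for $(G,Q^{\TT}K(Q)Q)$. By Step 3 and $h-1$ applications of Lemma~\ref{lem:step}(b),
\[
y_k=Q\big(w+\tau g_k(Q,\tau)\big)\qquad(0\le k\le h-1)
\]
for small $\tau\ne0$, where $g_k(Q,\tau)$ is smooth and $g_k(Q,0)=g_k$.

Lemma~\ref{lem:step}(a) gives a smooth basis of the search subspace from which $y_h$ is taken. Change this basis by a constant matrix so that at $\tau=0$ it is $Q$ times the extension of \eqref{eq:basis}, and so that its vectors number $2,\dots,h+1$ are
\[
y_{h-1},\quad(y_{h-2}-y_{h-1})/\tau,\ \dots,\ (y_0-y_{h-1})/\tau.
\]
Let $Z(Q,\tau)$ be its Gram--Schmidt orthonormalization. It is smooth, and $Z(Q,0)=QW$.

The map $Q\mapsto QW$ is a submersion from the orthogonal group onto the Stiefel manifold. By the implicit function theorem there are a fixed $\tau>0$, a closed coordinate ball $\mathcal Z$ centered at $Z_0$, and a continuous map $Z\mapsto Q_Z$ with $Z(Q_Z,\tau)=Z$ for all $Z\in\mathcal Z$.

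\emph{Step 5: joining the two runs.}
For $Z\in\mathcal Z$ let $(\hat y_k)$ be the run of Step 2 for $K=K(Q_Z)$, and put $r=(H-\varrho(\hat y_1)K)\hat y_1$. Then $r$ is orthogonal to $\hat y_1,\dots,\hat y_{-h}$, and $r/s=He_1+O(s)$ with $0\ne He_1\in V$. Let $F(Z)$ be the Gram--Schmidt orthonormalization of
\[
\hat y_1,\quad(\hat y_0-\hat y_1)/s,\ \dots,\ (\hat y_{1-h}-\hat y_1)/s,\quad(I-P(r))z_1,\ \dots,\ (I-P(r))z_{m-1}.
\]
The map $F$ is continuous, and $F(Z)=Z_0+O(s)$ uniformly by \eqref{eq:tail}. For small $s$, Brouwer's theorem gives $Z\in\mathcal Z$ with $F(Z)=Z$.

For this $Z$, the iterate $y_h$ is the lowest Ritz vector on $\range(Z)$. This subspace contains $\hat y_1$ and is orthogonal to $r$, so $\hat y_1$ is a Ritz vector on it. Its Ritz value is $O(s^2)<\lambda_2$, so it is the lowest one. Thus $y_h$ is a multiple of $\hat y_1$. Comparing the first $j+1$ columns of $Z(Q_Z,\tau)$ and $F(Z)$ now gives, for $k=0$,
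\[
\spn\{y_{h+k},\dots,y_{h+k-j}\}=\spn\{\hat y_{1+k},\dots,\hat y_{1+k-j}\}\qquad(0\le j\le h).
\]
If these equalities hold for some $k$, then the two runs have the same next search subspace, and the equalities hold for $k+1$. So $y_{h+k}$ is a multiple of $\hat y_{1+k}$ for all $k\ge0$, and the theorem follows from Step 2.
\end{proof}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Let $U=[u_1,\dots,u_{n_b}]$. By Lemma~\ref{lem:conv}, for large $k$ we have $\range(X_k)=\range(U+E_k)$ with $U^{\HH}E_k=0$ and $E_k\to0$. Only such $k$ are considered.

Fix $i\le l\le n_b$ and put $\mu^2=C=C_m(\kappa_l)$. Let $e_k$ be the $i$th column of $E_k$. On $\range(U)^\perp$ use the inner product $\inner{x,y}_*=x^{\HH}(A-\lambda_iI)y$. Let $S$ be the restriction of $\varphi(A)$ to this space, where $\varphi$ is the filter for $(\lambda_i,[\lambda_{n_b+1},\lambda_n])$. Since $\kappa_i\le\kappa_l$, its norm is at most $\mu$.

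Let $f$ be $Se_{k-1}$ or one of $e_{k-1},\dots,e_{k-h-1}$. Then $u_i+f$ and $u_i+e_k$ lie in $\mathcal S_{k-1}$, and so does $f-e_k$. The vector
\[
(I-P(X_k))(A-\lambda_iI)e_k=(I-P(X_k))(A-\lambda_iI)(u_i+e_k)
\]
is a combination of Ritz residuals, hence orthogonal to $\mathcal S_{k-1}$. Therefore
\[
\inner{f-e_k,e_k}_*=(f-e_k)^{\HH}P(X_k)(A-\lambda_iI)e_k.
\]
The compression of $P(X_k)$ to $\range(U)^\perp$ is $E_k(I+E_k^{\HH}E_k)^{-1}E_k^{\HH}$. So, with $\zeta_k=c\N{E_k}^2$ for a constant $c$,
\[
|\inner{f-e_k,e_k}_*|\le\tfrac12\zeta_k\N{f-e_k}_*\N{e_k}_*.
\]
This implies $\N f_*^2\ge(1-\zeta_k^2/4)\N{f-e_k}_*^2$. Once $\zeta_k\le1$ we get $\N{f-e_k}_*\le2\N f_*$, and thus
\[
\big|\inner{f,e_k}_*-\N{e_k}_*^2\big|\le\zeta_k\N f_*\N{e_k}_*.
\]
So \eqref{eq:hyp} holds after a shift of the index.

Since $\zeta_k\to0$, inequality \eqref{eq:onestep} with $l=n_b$ shows that every column of $E_k$ decays geometrically. Hence $\sum_k\zeta_k<\infty$, and Lemma~\ref{lem:key} gives $\N{e_k}^2=O(\eta_h(C)^k)$ for each $i\le l$.

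Let $U'$ and $E_k'$ consist of the first $l$ columns of $U$ and $E_k$. For $x=(U'+E_k')z$ we have $\N x\ge\N z$ and $x^{\HH}(A-\lambda_lI)x\le(\lambda_n-\lambda_l)\N{E_k'z}^2$. The Courant--Fischer principle gives $0\le\rho_{k;l}-\lambda_l\le(\lambda_n-\lambda_l)\N{E_k'}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prec}]
Let the unit vector $u$ span the kernel of $H$. By Lemma~\ref{lem:conv}, for large $k$ we may scale $y_k=u+e_k$ with $e_k\perp u$ and $e_k\to0$. On $u^\perp$ use $\inner{x,y}_*=x^{\HH}Hy$. The numbers $\varrho(y_k)$ are nonincreasing and comparable to $\N{e_k}^2$, so $\N{e_i}=O(\N{e_j})$ uniformly for $i\ge j$.

Let $\varphi$ be the filter for $(0,[a,b])$, where $a$ and $b$ are the extreme positive eigenvalues of $H$. Let $S$ be the restriction of $\varphi(H)$ to $u^\perp$. The search subspace that produces $y_k$ contains $u+e_{k-j}$ for $1\le j\le h+1$, and it contains
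\[
\varphi\big(H-\varrho(y_{k-1})K\big)y_{k-1}=u+Se_{k-1}+O(\N{e_{k-1}}^2).
\]
For each of these vectors $y$, the Rayleigh--Ritz condition gives
\[
y^{\HH}He_k=\N{e_k}_*^2\,\frac{y^{\HH}Ky_k}{y_k^{\HH}Ky_k}=\N{e_k}_*^2\big(1+O(\N{e_{k-h-1}})\big).
\]
So \eqref{eq:hyp} holds for large $k$ with $\zeta_k=c\N{e_{k-h-1}}$. By \eqref{eq:onestep} the $e_k$ decay geometrically. Thus $\sum_k\zeta_k<\infty$, and Lemma~\ref{lem:key} applies.
\end{proof}

For Theorem~\ref{thm:sharp} we need explicit majorants and explicit measures. Put $c_-=\max\{-\cos\theta,0\}$ and $g=c_-/(1+c_-)$, so that
\begin{equation}\label{eq:split}
|\cos\theta|=\cos\theta+2(1-\cos\theta)g(\theta).
\end{equation}
For even $N$ let $\Theta_N=\{\frac\pi2+\frac{(2j-1)\pi}N:1\le j\le N\}$. This is the solution set of $\ee^{\ii N\theta}=-\ii^N$. By \eqref{eq:gamma}, the mean of $g$ over $\Theta_N$ is $1/(2\gamma_{N-1})$. The next lemma uses the classical construction of one-sided approximants by Hermite interpolation; see \cite{BD}.

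\begin{lemma}\label{lem:majorant}
For even $N\ge2$ there is a cosine polynomial $q^+\ge g$ of degree below $N$ with $\avg q^+=1/(2\gamma_{N-1})$. If $4\mid N$, there is also a cosine polynomial $q^-\le g$ of degree below $N$ with $\avg(q^+-q^-)=O(N^{-2})$.
\end{lemma}
\begin{proof}
Let $\pi^+$ interpolate $\sqrt y$ with a double node at each value of $\cos^2\theta$ on $\Theta_N$. These values are positive. If $N\equiv2\pmod4$, there are $(N+2)/4$ of them, including $1$. If $4\mid N$, there are $N/4$ of them, all below $1$, and we add a simple node at $1$. In both cases there are $N/2+1$ conditions, so $\deg\pi^+\le N/2$. The derivative of $\sqrt y$ of order $N/2+1$ has sign $(-1)^{N/2}$, and the node polynomial has the opposite sign on $[0,1]$. The remainder formula gives $\pi^+(y)\ge\sqrt y$ on $[0,1]$.

For $4\mid N$, let $\Theta_N'=\{\frac\pi2+\frac{2j\pi}N:1\le j\le N\}$. Let $\pi^-$ interpolate $\sqrt y$ with a simple node at $0$ and double nodes at the $N/4$ positive values of $\cos^2\theta$ on $\Theta'_N$, which include $1$. The remainder formula still applies, since Rolle's theorem needs only continuity at $0$. Now the derivative and the node polynomial are both nonnegative, so $\pi^-(y)\le\sqrt y$.

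Since $\pi^\pm(1)=1$,
\[
q^\pm=\frac{\pi^\pm(\cos^2\theta)-\cos\theta}{2(1-\cos\theta)}
\]
are cosine polynomials of degree below $N$, and $q^-\le g\le q^+$ by \eqref{eq:split}. Moreover $q^+=g$ on $\Theta_N$ and $q^-=g$ on $\Theta'_N$. This includes $\theta=0$ when it is a grid point, because $y=1$ is then a double node. The mean over $N$ equispaced points is exact for degree below $N$. So $2\avg q^+$ and $2\avg q^-$ are the midpoint and trapezoidal rules with $N/2$ panels for $\frac1\pi\int_0^\pi\frac{\sin\phi}{1+\sin\phi}\,d\phi$. Both have error $O(N^{-2})$.
\end{proof}

The measures are the two symmetric Szeg\H{o} rules for the Poisson kernel \cite{JNT}. We derive what we need.

\begin{lemma}\label{lem:szego}
Let $h\ge1$ and $\alpha=\pm1$. There are symmetric probability measures $\nu_t^\alpha$, weakly continuous in $t\in[0,1)$, that have at most $h+2$ atoms and satisfy condition (i) of Theorem~\ref{thm:slow}. Moreover, as $t\to1$,
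\[
\psi_\alpha(t):=\int|\cos\theta|\,d\nu_t^\alpha=t+(1-t)\big(2\bar g_\alpha+o(1)\big),
\]
where $\bar g_\alpha$ is the mean of $g$ over the solutions of $\ee^{\ii(h+1)\theta}=-\alpha$.
\end{lemma}
\begin{proof}
The function $f(z)=z(t+\alpha z^{h+1})/(1+\alpha tz^{h+1})$ is a Blaschke product of degree $h+2$ with real coefficients, and $f(z)=tz+O(z^{h+2})$. By the Herglotz theorem there is a symmetric probability measure $\nu_t^\alpha$ with
\[
\frac{1+f(z)}{1-f(z)}=1+2\sum_{j\ge1}z^j\int\cos j\theta\,d\nu_t^\alpha\qquad(|z|<1).
\]
Comparing Taylor coefficients gives (i) and the continuity in $t$. On the unit circle the left side is purely imaginary away from its poles. So $\nu_t^\alpha$ is carried by the solutions of $f(z)=1$, $z=\ee^{\ii\theta}$, which are the zeros of $\alpha z^{h+1}(z-t)+tz-1$.

The symmetric probability measure $\omega_t=(1-\cos\theta)\nu_t^\alpha/(1-t)$ has $\int\cos j\theta\,d\omega_t=-t^{j-1}(1-t)/2$ for $1\le j\le h$. Let $\omega$ be a weak limit point as $t\to1$. It is carried by the zeros of $(z-1)(\alpha z^{h+1}+1)$, which number at most $h+2\le2h+1$. Its Fourier coefficients of orders $-h,\dots,h$ equal those of the uniform measure on the solutions of $z^{h+1}=-\alpha$. A Vandermonde argument shows that the two measures coincide. Finally $\psi_\alpha(t)=t+2(1-t)\int g\,d\omega_t$ by \eqref{eq:split}.
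\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Suppose that $t_-$ and some measure satisfy (i)--(iii) of Theorem~\ref{thm:slow}, and that $\mu\widehat p(t_+)=t_+$ for some $p\in\mathcal M_h$. Theorems~\ref{thm:slow} and~\ref{thm:prec} give, for either definition of $\eta^*$,
\begin{equation}\label{eq:sandwich}
t_-^2\le\eta^*\le\eta_h(C)\le t_+^2.
\end{equation}
By Lemma~\ref{lem:szego}, any root in $(0,1)$ of $\mu\psi_\alpha(t)=t$ can serve as $t_-$. Write $c=\cos\theta$.

(a) For $h=1$ let $t^2=C/(2-C)$ and $a=\sqrt{(1+t^2)/2}=t/\mu$. The majorant $p=(c^2+a^2)/(2a)$ has $\widehat p(t)=a$. The symmetric measure under which $c=\pm a$ with probabilities $(1\pm\mu)/2$ satisfies (i) and (ii). It satisfies (iii) because $\sgn c=c/a$ on its support. So $t_-=t_+=t$.

For $h=2$ let $t^2=2C/(2-C+\sqrt{4-3C})\in(0,1)$. This number solves
\begin{equation}\label{eq:quadratic}
C(t^2+2)^2=t^2(t^2+8).
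\end{equation}
Let $a>0>-b$ be the roots of $2c^2-tc-1$. Then $ab=\frac12$, $a-b=\frac t2$, $a+b=\frac12\sqrt{t^2+8}$, $t<a<1$ and $\frac12<b<1$. Let $\nu$ be the symmetric measure under which $c\in\{a,-b\}$ and $c$ has mean $t$. On its support $\cos2\theta=tc$ and $\cos3\theta=t^2c+t-c$, so (i) holds. It has four atoms, so (iii) holds. On the support we also have $|c|=((a-b)c+2ab)/(a+b)$. Hence
\[
\int|c|\,d\nu=\frac{t^2+2}{\sqrt{t^2+8}},
\]
and (ii) is \eqref{eq:quadratic}. Now consider the cubic
\[
p=c+\frac{2(c-a)^2\big(2b^2-(a-b)c\big)}{(a+b)^3}=-c+\frac{2(c+b)^2\big(2a^2-(a-b)c\big)}{(a+b)^3};
\]
the two expressions agree on expansion. Since $2a^2>2b^2>\frac12>a-b>0$, we have $p\ge|c|$ on $[-1,1]$, with equality at $a$ and $-b$. So $p\in\mathcal M_2$ and $\widehat p(t)=\int p\,d\nu=t/\mu$. Again $t_-=t_+=t$.

(b) Suppose that $\psi$ is continuous and $\psi(t)=t+(1-t)(\gamma^{-1}+o(1))$ as $t\to1$, with $\gamma>0$. By the intermediate value theorem, as $\mu\to1$ the equation $\mu\psi(t)=t$ has a root with $1-t\sim\gamma(1-\mu)$, that is, $1-t^2\sim\gamma(1-C)$.

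Let $h$ be odd. Take $N=h+1$ in Lemma~\ref{lem:majorant}. Then $p^+=c+2(1-c)q^+\in\mathcal M_h$ by \eqref{eq:split}. We have
\begin{equation}\label{eq:kernel}
0\le\frac{(1-c)\mathcal P_t}{1-t}\le2,
\end{equation}
and this quotient tends to $1$ as $t\to1$ for $\theta\ne0$. So $\widehat{p^+}(t)=t+(1-t)(\gamma_h^{-1}+o(1))$. For $\alpha=\ii^{h+1}$, the grid in Lemma~\ref{lem:szego} is $\Theta_{h+1}$, so $\psi_\alpha$ has the same expansion. Now apply \eqref{eq:sandwich}.

Let $h$ be even. The inequality $\eta_h\le\eta_{h-1}$ gives the endpoint $\gamma_{h-1}$. The grids for $\alpha=1$ and $\alpha=-1$ partition $\Theta_{2h+2}$ into two equal parts. So $2\bar g_\alpha\ge1/\gamma_{2h+1}$ for one $\alpha$, which gives the other endpoint.

(c) The Fourier series $|\cos\theta|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j-1}}{4j^2-1}\cos2j\theta$ and the identity $|c|=c+2c_-$ give two formulas for $\Psi(t)=\avg(|c|\mathcal P_t)$:
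\[
\Psi(t)=\frac2\pi\Big(t+\frac1t\Big)\arctan t=t+2(1-t^2)\mathcal I(t),\qquad\mathcal I(t)=\avg\frac{c_-}{1+t^2+2tc_-}.
\]
The function $\mathcal I$ is decreasing, and $\mathcal I(1)>0$. Equation \eqref{eq:etainf} is $\mu\Psi(t)=t$, or
\begin{equation}\label{eq:factors}
t^{-1}\cdot(1-t^2)\cdot\mathcal I(t)=\frac{1-\mu}{2\mu}.
\end{equation}
The left side decreases from $\infty$ to $0$ on $(0,1)$, so there is a unique root $t_\infty$.

Let $h\ge3$ and let $N$ be the largest multiple of $4$ with $N\le h+1$. Put $p^\pm=c+2(1-c)q^\pm$, with $q^\pm$ from Lemma~\ref{lem:majorant}. Then $p^-\le|c|\le p^+$ and $\deg p^\pm\le h+1$. So both $\Psi(t)$ and $\psi_1(t)$ lie between $\widehat{p^-}(t)$ and $\widehat{p^+}(t)$. By \eqref{eq:kernel},
\[
\widehat{p^+}(t)-\widehat{p^-}(t)\le4(1-t)\avg(q^+-q^-)=(1-t)\,O(h^{-2}).
\]
Hence each of $\psi=\widehat{p^+}$ and $\psi=\psi_1$ satisfies $\psi(t)=t+2(1-t^2)\mathcal I(t)(1+O(h^{-2}))$, uniformly in $t$.

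Since $\psi(0)>0$ and $\psi(t)\to1$ as $t\to1$, the equation $\mu\psi(t)=t$ has a root $t\in(0,1)$. At this root \eqref{eq:factors} holds up to a factor $1+O(h^{-2})$. The three factors on its left side are positive and decreasing, so their ratios to their values at $t_\infty$ all lie on the same side of $1$. Each ratio is therefore $1+O(h^{-2})$, with an absolute constant. This applies to $t_+$ and $t_-$, and \eqref{eq:sandwich} completes the proof.
\end{proof}

\end{document}
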